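\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{mainthm}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\def\w{{\bf w}}
\def\x{{\bf x}}
\def\z{{\bf z}}
\def\R{\mathbb{R}}
\def\btheta{\boldsymbol{\theta}}
\def\bdelta{\boldsymbol{\delta}}
\def\tmax{\tau_{\max}}

\title{A Short Proof of the Teaching Dimension of Linear Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhu determined how many training items are needed to teach a given model to ridge regression, a support vector machine, or logistic regression, with or without a bias term. We prove their theorem with two short arguments, each shared by all six learners. Shrinking the target toward a constant predictor gives the lower bounds. Adding tangent-line inequalities and completing a square gives the upper bounds, uniqueness included. The same two arguments close both rounding gaps that Liu and Zhu left open.
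\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a teacher may invent training data freely and wants a known learning algorithm to return one particular model. The least number of items that achieves this is the \emph{teaching dimension}~\cite{GK,SM}. Liu and Zhu~\cite{LZ} computed it for the standard regularized linear learners. We give a simpler proof of their result, and both halves of it can be seen in a small example.

Take a support vector machine (SVM) on the real line, with predictor $wx+b$ and regularizer $\frac32w^2$, and let the target be $(w,b)=(1,0)$. Give it two copies each of the items $(1,+1)$ and $(-1,-1)$. We have $\max(u,0)\ge\frac34u$, with equality only at $u=0$, so its objective satisfies
\[
2\max(1-w-b,0)+2\max(1-w+b,0)+\tfrac32w^2\;\ge\;\tfrac32+\tfrac32(w-1)^2 .
\]
The objective equals $\frac32$ at the target and nowhere else, so four items suffice. With three items or fewer, some label, say $-1$, occurs at most once. Move from the target to $(1-\epsilon,\epsilon)$, a small step toward the constant predictor $+1$. No positive item's loss grows, the negative item's loss grows by at most $2\epsilon$, and the regularizer drops by $3\epsilon-\frac32\epsilon^2$. The target is beaten, so the teaching dimension is four.

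In general, given items $(\x_i,y_i)$ with $\x_i\in\R^d$ and a fixed $\lambda>0$, the learner minimizes
\begin{equation}
f(\w,b)=\sum_{i=1}^n\ell(\x_i^\top\w+b,\,y_i)+\frac\lambda2\|\w\|^2 .
\label{eq:f}
\end{equation}
A \emph{homogeneous} learner keeps $b=0$, and an \emph{inhomogeneous} learner optimizes $b\in\R$ too. The loss $\ell(s,y)$ is $\frac12(s-y)^2$ for ridge regression, $\max(1-ys,0)$ for the SVM, and $\log(1+e^{-ys})$ for logistic regression. Labels are real in the first case and $\pm1$ in the other two. For a target $\btheta^*=(\w^*,b^*)$, with $b^*=0$ in the homogeneous case, put\footnote{At the maximizer, $1+e^s=se^s$. Hence $\tmax=e^{-s}=s-1$ and $\tmax e^{\tmax}=1/e$, so $\tmax$ is the Lambert value $W(1/e)$. We will not need this.}
\[
\rho=\lambda\|\w^*\|^2,\qquad \tmax=\max_{s\in\R}\frac{s}{1+e^s}\approx0.2785 .
\]

\begin{mainthm}[Liu and Zhu~\cite{LZ}]
For every target with $\w^*\ne{\bf0}$, the teaching dimension is as given in Table~\ref{tab:main}.
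\end{mainthm}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l||c|c|}
\hline
\multicolumn{2}{|c||}{learner} & exact parameter & decision boundary\\
\hline
 & ridge & $1$ & --\\
homogeneous & SVM & $\lceil\rho\rceil$ & $1$\\
 & logistic & $\lceil\rho/\tmax\rceil$ & $1$\\
\hline
 & ridge & $2$ & --\\
inhomogeneous & SVM & between $\lceil\rho\rceil$ and $2\lceil\rho/2\rceil$ & $2$\\
 & logistic & between $\lceil\rho/\tmax\rceil$ and $2\lceil\rho/(2\tmax)\rceil$ & $2$\\
\hline
\end{tabular}
\caption{The values obtained in~\cite{LZ}. Corollaries~\ref{cor:inh} and~\ref{cor:exact} below replace the two intervals by exact values.}
\label{tab:main}
\end{table}

The whole proof is in sections~\ref{sec:LB}--\ref{sec:inh} and~\ref{sec:db}, using the definitions just before section~\ref{sec:LB}. It shows along the way that the inhomogeneous SVM always needs $2\lceil\rho/2\rceil$ items. The other two subsections are supplements. Section~\ref{sec:general} reproves the three general lower bounds of~\cite{LZ}, and section~\ref{sec:round} finds the exact value for inhomogeneous logistic regression.

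\section{Teaching Dimension and the Original Proof}
\label{sec:known}

A training set is a finite multiset of items. It is a \textbf{teaching set} for $\btheta^*$ if $\btheta^*$ is the only minimizer of~\eqref{eq:f}. The teaching dimension $TD(\btheta^*)$ is the least size of a teaching set.

The proof in~\cite{LZ} draws three lower bounds from the Karush-Kuhn-Tucker (KKT) conditions. The first uses a rank computation, the second an orthogonal decomposition of the data, and the third a translation of the data followed by that decomposition. Six constructions are then verified one at a time. The hardest point is uniqueness, because the regularizer does not control $b$. For logistic regression it is settled by a Hessian computation. For the SVM it takes a two-case proof by contradiction, with an auxiliary constrained problem and a normal cone.

Two observations remove this work. First, every lower bound is visible along a single line through the target, so only a function of one variable has to be differentiated. Second, each of the three losses lies \emph{strictly} above a suitable tangent line on at least one side. The inequality that proves optimality then proves uniqueness too.

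\section{Main Results}
\label{sec:main}

We assume $\w^*\ne{\bf0}$, so that $\rho>0$. The \emph{score} of an item is $s_i=\x_i^\top\w^*+b^*$. We call a number $g$ a \emph{pull} at $(s,y)$ if
\begin{equation}
\ell(s+h,y)\ge\ell(s,y)-gh\qquad\text{for all }h\in\R,
\label{eq:pull}
\end{equation}
that is, if $-g$ is a subgradient. For a convex loss this says that $-g$ lies in the closed interval between the two one-sided derivatives at $s$. So the pulls are
\[
\text{ridge: } g=y-s,\qquad
\text{SVM: } yg\in\begin{cases}\{1\},&ys<1\\ [0,1],&ys=1\\ \{0\},&ys>1,\end{cases}\qquad
\text{logistic: } g=\frac{y}{1+e^{ys}} .
\]

\subsection{Lower Bounds by Shrinking the Target}
\label{sec:LB}

Shrinking the target lowers the regularizer, so the items must resist it.

\begin{theorem}
\label{thm:shrink}
Suppose $\btheta^*$ minimizes~\eqref{eq:f}. Let $c=0$ for a homogeneous learner, and let $c$ be any real number for an inhomogeneous one. Then there are pulls $g_i$ at $(s_i,y_i)$ such that
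\begin{equation}
\rho\le\sum_{i=1}^n g_i\,(s_i-c).
\label{eq:shrink}
\end{equation}
\end{theorem}

\begin{proof}
The function
\[
t\mapsto f\bigl(t\w^*,\,c+t(b^*-c)\bigr)=\sum_{i=1}^n\ell\bigl(c+t(s_i-c),\,y_i\bigr)+\frac\rho2t^2
\]
is smallest at $t=1$, so its left derivative there is at most $0$. That derivative is $\rho-\sum_ig_i(s_i-c)$, where each $-g_i$ is a one-sided derivative of $\ell(\cdot,y_i)$ at $s_i$.
\end{proof}

All the lower bounds now come from choosing $c$.
\begin{enumerate}
\item[(a)] Every learner needs $n\ge1$, since $\rho>0$. An inhomogeneous learner needs $n\ge2$, since for $n=1$ the choice $c=s_1$ gives $\rho\le0$.
\item[(b)] Take $c=0$. Each term $g_is_i=(y_ig_i)(y_is_i)$ is at most $1$ for the SVM and at most $\tmax$ for logistic regression. Hence $n\ge\lceil\rho\rceil$ and $n\ge\lceil\rho/\tmax\rceil$ respectively, with or without a bias.
\item[(c)] For the inhomogeneous SVM take $c=1$. A nonzero pull requires $y_is_i\le1$, so
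\[
g_i(s_i-1)=(y_ig_i)(y_is_i-y_i)\le1-y_i .
\]
Hence at least $\rho/2$ items are negative. Likewise $c=-1$ shows that at least $\rho/2$ are positive. So $n\ge2\lceil\rho/2\rceil$.
\end{enumerate}

\subsection{Teaching Sets for the Three Homogeneous Learners}
\label{sec:hom}

One construction serves both this section and the next.

\begin{prop}
\label{prop:teach}
Choose scores $s_i$, labels $y_i$ and pulls $g_i$ at $(s_i,y_i)$ with $\sum_ig_is_i=\rho$. For an inhomogeneous learner, assume also that $\sum_ig_i=0$ and that~\eqref{eq:pull} is strict for $(s_i,y_i,g_i)$ whenever $g_ih>0$. Then the items $(\x_i,y_i)$ with
\[
\x_i=(s_i-b^*)\,\frac{\w^*}{\|\w^*\|^2}
\]
form a teaching set for $\btheta^*$.
\end{prop}

\begin{proof}
Item $i$ has score $s_i$, and $\sum_ig_i\x_i=\lambda\w^*$ because $b^*=0$ or $\sum_ig_i=0$. Passing to another model $(\w,b)$ changes the $i$th prediction by $h_i=\x_i^\top(\w-\w^*)+b-b^*$. Since $b=b^*$ or $\sum_ig_i=0$, we have $\sum_ig_ih_i=\lambda(\w-\w^*)^\top\w^*$. Adding the inequalities~\eqref{eq:pull} gives
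\begin{equation}
f(\w,b)-f(\w^*,b^*)\;\ge\;-\lambda(\w-\w^*)^\top\w^*+\frac\lambda2\bigl(\|\w\|^2-\|\w^*\|^2\bigr)\;=\;\frac\lambda2\|\w-\w^*\|^2 .
\label{eq:square}
\end{equation}
This is positive if $\w\ne\w^*$. If $\w=\w^*$ and $b\ne b^*$, then every $h_i$ equals $b-b^*$. The $g_i$ sum to zero and are not all zero, so some $g_ih_i$ is positive and the inequality in~\eqref{eq:square} is strict.
\end{proof}

We let each of the $n$ items supply an equal share $r=\rho/n$, using the following triples $(s,y,g)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c||c|c|c|}
\hline
 & allowed $r$ & score $s$ & label $y$ & pull $g$\\
\hline
ridge & $0<r$ & $1$ & $1+r$ & $r$\\
SVM & $0<r\le1$ & $1$ & $1$ & $r$\\
logistic & $0<r\le\tmax$ & any $s>0$ with $s/(1+e^s)=r$ & $1$ & $r/s$\\
\hline
\end{tabular}
\end{center}
The logistic score exists by the intermediate value theorem. In every row $gs=r$ and $g>0$. Moreover~\eqref{eq:pull} is strict for $h>0$: the ridge and logistic losses are strictly convex, and for the SVM the inequality reads $0>-rh$.

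\begin{cor}
\label{cor:hom}
For homogeneous ridge regression, SVM and logistic regression, $TD(\btheta^*)$ equals $1$, $\lceil\rho\rceil$ and $\lceil\rho/\tmax\rceil$ respectively.
\end{cor}

\begin{proof}
For the stated $n$ the share $r=\rho/n$ is allowed. Apply Proposition~\ref{prop:teach} to $n$ copies of $(s,y,g)$. The lower bounds are (a) and (b).
\end{proof}

\subsection{Teaching Sets for the Three Inhomogeneous Learners}
\label{sec:inh}

To make the pulls cancel, we reflect half of the items.

\begin{cor}
\label{cor:inh}
For inhomogeneous ridge regression and SVM, $TD(\btheta^*)$ equals $2$ and $2\lceil\rho/2\rceil$ respectively. For inhomogeneous logistic regression, $\lceil\rho/\tmax\rceil\le TD(\btheta^*)\le2\lceil\rho/(2\tmax)\rceil$.
\end{cor}

\begin{proof}
Each claimed upper bound is an even number $n$ for which $r=\rho/n$ is allowed. All three losses satisfy $\ell(-s,-y)=\ell(s,y)$, so $-g$ is a pull at $(-s,-y)$, with strict inequality for $h<0$. Apply Proposition~\ref{prop:teach} to $n/2$ copies of $(s,y,g)$ and $n/2$ copies of $(-s,-y,-g)$. The lower bounds are (a), (c) and (b).
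\end{proof}

This proves the exact-parameter column of Table~\ref{tab:main}.

\paragraph{Other teaching sets.}
The proof of Proposition~\ref{prop:teach} uses only two facts about the $\x_i$: their scores are $s_i$, and $\sum_ig_i\x_i=\lambda\w^*$. It therefore certifies all the teaching sets of~\cite{LZ}. For Propositions 1, 2 and 4 there, take the pulls $\lambda/a$, $1$ and $\pm\lambda/a$, where $a$ is their free parameter. The set in their Proposition 3 is the one above. The sets in their Propositions 5 and 6 are the ones above, translated by a vector orthogonal to $\w^*$.

\paragraph{Zero weights.}
Two cases with $\w^*={\bf0}$ are also noted in~\cite{LZ}. A homogeneous learner then needs no items. Inhomogeneous ridge regression needs exactly one: the empty set leaves $b$ free, and the item $({\bf0},b^*)$ gives $f=\frac12(b-b^*)^2+\frac\lambda2\|\w\|^2$.

\subsection{Lower Bounds for General Linear Learners}
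\label{sec:general}

The bounds LB1, LB2 and LB3 of~\cite[Theorems 1--3]{LZ} concern the more general objective
\begin{equation}
\sum_{i=1}^n\ell(\x_i^\top\btheta,y_i)+\frac\lambda2\|\btheta\|_A^2,\qquad\btheta\in\R^d,
\label{eq:general}
\end{equation}
where $A$ is symmetric positive semidefinite and $\|\btheta\|_A^2=\btheta^\top A\btheta$. We did not need them above, but they have equally short proofs. The first holds with no assumption on the loss.

\begin{theorem}[LB1]
If $\btheta^*$ is the only minimizer of~\eqref{eq:general}, then $n\ge d-\mathrm{Rank}(A)$. If also $A\btheta^*\ne{\bf0}$, then $n\ge d-\mathrm{Rank}(A)+1$.
\end{theorem}

\begin{proof}
Both claims follow from $n\ge\dim V$, where $V=\mathrm{Null}(A)+\R\btheta^*$. If $n<\dim V$, some nonzero $\bdelta=\z+a\btheta^*$ with $A\z={\bf0}$ is orthogonal to every $\x_i$. Multiply $\bdelta$ by a nonzero scalar so that $-1\le a\le0$. Then $\btheta^*+\bdelta$ has the same losses as $\btheta^*$, and $\|\btheta^*+\bdelta\|_A=(1+a)\|\btheta^*\|_A\le\|\btheta^*\|_A$. So it is a second minimizer.
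\end{proof}

Now let the loss be convex or differentiable in its first argument. In the differentiable case, ``pull'' means the negative of the derivative. Let $\tau$ be the supremum of $gs$ over all scores $s$, labels $y$ and pulls $g$ at $(s,y)$.

\begin{theorem}[LB2 and LB3]
If $\btheta^*$ minimizes~\eqref{eq:general} and $A\btheta^*\ne{\bf0}$, then $\tau>0$ and $n\ge\lceil\lambda\|\btheta^*\|_A^2/\tau\rceil$, where $1/\infty=0$.
\end{theorem}

\begin{proof}
Put $\btheta=t\btheta^*$ in~\eqref{eq:general} and take the left derivative at $t=1$, as in Theorem~\ref{thm:shrink}. With $s_i=\x_i^\top\btheta^*$ this gives $0<\lambda\|\btheta^*\|_A^2\le\sum_ig_is_i\le n\tau$.
\end{proof}

The substitution $s=\alpha\|\btheta^*\|_A^2$ turns this bound into the formula for LB2 in~\cite{LZ}. We have not assumed that $A$ has full rank, so LB3 is a special case. To see this, append a coordinate $1$ to each $\x_i$, pad $A$ with a zero row and column, and take a margin loss $\ell(s,y)=\phi(ys)$ with $y=\pm1$. Then $\|\btheta^*\|_A=\|\w^*\|_A$ and $\tau=\sup\{gm: m\in\R,\ g\in-\partial\phi(m)\}$. The substitution $m=\alpha\|\w^*\|_A^2$ gives the formula for LB3.

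\subsection{The Exact Value for Inhomogeneous Logistic Regression}
\label{sec:round}

One interval remains. For $n\ge2$ let $p=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$, and define
\[
G_n(S)=S\log\frac{(p-S)(q-S)}{S^2},\qquad C_n=\max_{0<S<q}G_n(S).
\]
The function $G_n$ is continuous and is positive for small $S$. It tends to $0$ as $S\to0$ and to $-\infty$ as $S\to q$. So the maximum exists, and $G_n$ takes every value in $(0,C_n]$.

\begin{cor}
\label{cor:exact}
For inhomogeneous logistic regression, $TD(\btheta^*)=\min\{n\ge2:\rho\le C_n\}$.
\end{cor}

\begin{proof}
If $\rho\le C_n$, choose $S$ with $G_n(S)=\rho$. Take $p$ positive items with score $\log\frac{p-S}{S}$ and $q$ negative items with score $-\log\frac{q-S}{S}$. Their pulls are $S/p$ and $-S/q$, so $\sum_ig_i=0$ and $\sum_ig_is_i=G_n(S)=\rho$. The loss is strictly convex, so Proposition~\ref{prop:teach} applies.

Conversely, take a teaching set of size $n$ with $n_+$ positive and $n_-$ negative items. By (a), $n\ge2$. Logistic pulls are unique, so~\eqref{eq:shrink} holds for all $c$ with the same $g_i$. This forces $\sum_ig_i=0$. The numbers $\alpha_i=y_ig_i\in(0,1)$ therefore have the same sum $S$ over each class, and $0<S<\min(n_+,n_-)\le q$. Since $y_is_i=\log\frac{1-\alpha_i}{\alpha_i}$, concavity of the logarithm, applied in each class with weights $\alpha_i/S$, gives
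\[
\rho\le\sum_{i=1}^n\alpha_i\log\frac{1-\alpha_i}{\alpha_i}\le S\log\frac{n_+-S}{S}+S\log\frac{n_--S}{S}\le G_n(S)\le C_n .
\]
The third inequality holds because $n_++n_-=p+q$ and $n_+n_-\le pq$.
\end{proof}

The substitution $S=\frac{n/2}{1+e^s}$ turns $2S\log\frac{n/2-S}{S}$ into $\frac{ns}{1+e^s}$. Hence $C_n=n\tmax$ for even $n$. For odd $n$ we have $(q-S)^2<(p-S)(q-S)<(n/2-S)^2$, and so $(n-1)\tmax<C_n<n\tmax$. Neither end of the interval in Table~\ref{tab:main} is therefore always the answer. For example, $C_3\approx0.775$, and the teaching dimension is $3$ for $2\tmax<\rho\le C_3$ but $4$ for $C_3<\rho\le3\tmax$.

\section{Teaching Only the Decision Boundary}
\label{sec:db}

To teach a classifier's decision boundary, it is enough to teach any positive multiple of $\btheta^*$. The cost is thus $\min_{t>0}TD(t\btheta^*)$. By (a), this is at least $1$ for a homogeneous learner and at least $2$ for an inhomogeneous one. Scaling the target by $t$ replaces $\rho$ by $t^2\rho$. Once $t^2\rho\le\tmax$, Corollaries~\ref{cor:hom} and~\ref{cor:inh} give teaching sets of sizes $1$ and $2$ for both classifiers. This completes the proof of the Main Theorem.

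\section{Related Work}

Teaching dimension originates with Goldman and Kearns~\cite{GK} and Shinohara and Miyano~\cite{SM}. The Main Theorem, the constant $\tmax$ and the bounds LB1--LB3 are due to Liu and Zhu~\cite{LZ}; see also~\cite{LZO}. So is the idea of teaching with copies of one item or of one mirrored pair. The sets in Corollaries~\ref{cor:hom} and~\ref{cor:inh} are instances of theirs, except that we always place the homogeneous SVM items on the margin. Later work carries their framework to kernel perceptrons~\cite{Kumar} and reuses their logistic construction for preference data~\cite{Nika}. We know of no earlier simplification of the full theorem, and no earlier resolution of the rounding gaps.

The closest lower-bound arguments outside~\cite{LZ} come from data poisoning. The case $c=0$ of Theorem~\ref{thm:shrink} is the component of the KKT condition along the target, which Liu and Zhu isolate by their decomposition. Lu, Kamath and Yu~\cite{LKY} work directly with the inner product of the gradient and the target, and obtain the threshold at which a poisoning distribution can make the target stationary. Suya \textit{et al.}~\cite{Suya} bound the number of poisoning points by comparing the target with a competing model. What we add is the free center $c$, which lets one inequality cover every case and gives the sharp SVM bound. Koh, Steinhardt and Liang~\cite{KSL} showed that one distinct point per class, possibly with fractional multiplicity, suffices to poison an SVM or logistic regression. The averaging within classes in Corollary~\ref{cor:exact} is in the same spirit.

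The convexity we use is standard. Pulls are the usual dual variables, and $\sum_ig_i\x_i=\lambda\w^*$ and $\sum_ig_i=0$ are the usual stationarity equations~\cite{CV}. Inequality~\eqref{eq:square} is the textbook proof that they suffice for optimality, with the quadratic remainder kept. Bound (c) reflects the known fact that the smaller class limits the sum of the dual variables, as in the feasibility condition for the $\nu$-SVM~\cite{CL}. Uniqueness of SVM solutions for general data was studied by Burges and Crisp~\cite{BC}. None of these results is assumed in our proofs.

\section{Conclusion}

The teaching dimensions of all six learners follow from one derivative along a line and one completed square. These arguments also make every entry of Table~\ref{tab:main} exact. Theorem~\ref{thm:shrink} remains valid when the teacher's inputs are confined to a bounded region or a finite pool, but Proposition~\ref{prop:teach} needs the freedom to place items. It would be interesting to know when the shrinking bound stays sharp under such constraints.

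\end{document}
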